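# Finite-dimensional boundary stabilization of reaction-diffusion equations with uncertain coefficients: sharp bounds on what must be known

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much must be known about a one-dimensional reaction-diffusion equation in order to stabilize it with a finite-dimensional linear time-invariant controller. The coefficients are independent of time and have known bounds. The input is a Dirichlet boundary value, and the output is the Dirichlet trace or the flux at the opposite end. Let $N_0$, assumed large, be the number of modes that decay more slowly than the prescribed rate. An explicit controller works for all reaction coefficients in a given bounded range when the diffusivity $p$ is known up to a relative error $cN_0^{-3/2}$. No controller of this type, whatever its order, tolerates an error $CN_0^{-3/2}$. If $p$ has a known $C^\alpha$ bound with $\alpha>1/2$, only the number $\int_0^1p^{-1/2}$ has to be known, to the same accuracy. This fails for $\alpha<1/2$. When only bounds on the spectrum and the static gain are given, the order of $N_0^3$ eigenvalues is sufficient, and it is necessary for the Dirichlet measurement. Finally, when the uncontrolled end is insulated, every other point or distributed sensor supported away from the actuator tolerates only exponentially small errors.

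## 1. Introduction

Modal decomposition is a standard route to finite-dimensional output feedback controllers for parabolic PDEs. The slow modes are stabilized, further modes are estimated, and the neglected ones are shown to be harmless. Such designs start from an exact model, since they use eigenvalues and eigenfunctions of the plant. In applications the coefficients are known only roughly, and an error in the diffusivity is an unbounded perturbation of the dynamics. It is therefore natural to ask which features of the model a controller needs, and how accurately.

Finite-dimensional compensators go back to [1,2]. A constructive design based on linear matrix inequalities was given in [7]. Lhachemi and Prieur [10] extended it to Sturm–Liouville plants with Dirichlet actuation and a Dirichlet or Neumann measurement at the opposite end. Abstract parabolic systems with unbounded input and output operators were treated recently in [12]. Robustness to sufficiently small unstructured perturbations is established in [3,12], and large uncertainties have been handled by nonlinear adaptive controllers [15]. To our knowledge, the uncertainty in the diffusivity that a linear time-invariant controller can tolerate has not been determined.

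We address this question for the plants of [10]. Let $q_c$ be the constant part of the reaction coefficient, let $\delta$ be the required decay rate, and put $R=q_c+\delta$. The number $N_0$ of slow modes is of order $\sqrt R$. All controllers are linear, time-invariant and finite-dimensional. The negative results concern large $R$ and allow any controller order.

1. An explicit controller tolerates any reaction coefficient in a given bounded range, together with a relative error $cR^{-3/4}$ in a measurable diffusivity (Corollary 5). No controller tolerates $CR^{-3/4}$, even if only a constant factor is unknown (Theorem 6).
2. This controller uses $CR^{3/2}$ approximate eigenvalues and no eigenfunction (Theorem 4). For the Dirichlet measurement, $cR^{3/2}$ eigenvalues are necessary if the only other information consists of bounds on the spectrum and the static gain (Theorem 7).
3. If $p$ has a known $C^\alpha$ bound with $\alpha>1/2$, the single number $\ell(p)=\int_0^1p^{-1/2}$ replaces the eigenvalues (Theorem 9). A path-connected family of such diffusivities, with an uncertain reaction coefficient, has a common controller for every decay rate if and only if $\ell$ is constant on it. For $\alpha<1/2$, knowing $\ell$ is not enough (Theorem 10).
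4. Suppose that the uncontrolled end is insulated. For any other point or distributed sensor supported away from the actuator, the tolerance is at most $e^{-c\sqrt R}$ (Theorem 11). Thus the boundary measurement, which is the harder case in [10], is exponentially more robust.

The design adapts the classical high-gain approach to uncertain minimum-phase plants [9] to plants of infinite relative degree. The negative results rest on the Bode and Poisson integrals [6]. That a limited bandwidth limits the admissible instability is a familiar principle [16], and exact margins are known for an uncertain gain [8] and in some cases for an uncertain delay [11]. Here neither a bandwidth nor a bound on the sensitivity is assumed. Instead, we average Bode's integral over the unknown plant. The quantity that then appears at each frequency is the control capacity introduced in [14] for scalar systems with random gains.

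Section 2 fixes the setting and proves the averaged inequality. Sections 3, 4 and 5 treat an approximately known spectrum, a Hölder continuous diffusivity and an in-domain measurement. Section 6 gives an example and Section 7 concludes.

## 2. Notation and properties

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the data fixed in the statement at hand, and not on $R$, $N$, $\varepsilon$, the frequency or the controller. We write $t_+=\max(t,0)$.

### 2.1 Plants

Let $p,q\in L^\infty(0,1)$ with $\operatorname{ess\,inf}p>0$ and $q\ge0$. The plant $(p,q)$ is
$$z_t=(pz_x)_x+(q_c-q)z,\qquad z(t,1)=u(t),\tag{1}$$
in one of two configurations:
$$\text{(D)}\quad (pz_x)(t,0)=0,\quad y(t)=z(t,0);$$
$$\text{(N)}\quad z(t,0)=0,\quad y(t)=(pz_x)(t,0).$$
In (N) we measure the flux because $p$ may be discontinuous. Results hold in both configurations unless one is specified.

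Let $\mathcal Af=-(pf')'+qf$ with the homogeneous boundary conditions, and let $0<\lambda_1<\lambda_2<\cdots$ be its eigenvalues. For $\zeta\in\mathbb C$, let $\varphi(\cdot,\zeta)$ solve $(p\varphi')'=(q+\zeta)\varphi$, with $(\varphi,p\varphi')(0)$ equal to $(1,0)$ in (D) and to $(0,1)$ in (N). By Gronwall's inequality, $\varphi(x,\cdot)$ is entire of order at most $1/2$, uniformly in $x$. Hadamard's theorem gives
$$\Phi(\zeta):=\varphi(1,\zeta)=\Phi(0)\prod_{n\ge1}\Big(1+\frac{\zeta}{\lambda_n}\Big),\qquad\Phi(0)>0.\tag{2}$$
The transfer function of the plant is $1/\Phi(s-q_c)$; see [4] for such representations.

For $M\ge2$, a plant is called *$M$-admissible* if
$$n^2/M\le\lambda_n\le Mn^2\quad(n\ge1),\qquad 1/M\le\Phi(0)\le M.\tag{3}$$
By the min-max principle and Gronwall's inequality, all plants with $0<p_*\le p\le p^*$ and $0\le q\le q^*$ are $M$-admissible for some $M=M(p_*,p^*,q^*)$. From (3) we obtain, for $r>0$, $N\ge1$ and $R\ge4M$,
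$$\sum_n\frac1{\lambda_n+r}\le\frac C{\sqrt r},\qquad\sum_{n>N}\frac1{\lambda_n}\le\frac MN,\qquad\sum_n(R-\lambda_n)_+\ge cR^{3/2}.\tag{4}$$

Throughout, $R=q_c+\delta\ge1$. For large $R$, the number $N_0=\#\{n:\lambda_n\le R\}$ is comparable to $\sqrt R$. We set
$$\Pi=\{\operatorname{Re}\zeta\ge-R\},\qquad\Pi'=\Pi\cap\{|\zeta|\ge2R\},\qquad\mathbb S=\{|\arg\zeta|\le2\pi/3\}.$$
Then $\Pi'\subset\mathbb S$, and
$$|\zeta+t|\ge\tfrac12(|\zeta|+t)\qquad(\zeta\in\mathbb S,\ t\ge0).\tag{5}$$

### 2.2 Closed-loop system

A *controller* is a real finite-dimensional system $\dot\xi=F\xi+Ly$, $u=K\xi$. Put
$$d(\zeta)=\det\big((\zeta+q_c)I-F\big),\qquad\mathcal K(\zeta)=-K\big((\zeta+q_c)I-F\big)^{-1}L.$$

Let $h=\varphi(\cdot,0)/\Phi(0)$ and $w=z-hK\xi$. Then
$$\dot w=(q_c-\mathcal A)w+h(q_cK\xi-K\dot\xi),$$
and $y$ is a continuous functional of $(w,\xi)$ when $w$ is measured in the graph norm of $\mathcal A$. The closed-loop generator is therefore a relatively bounded finite-rank perturbation of $\operatorname{diag}(q_c-\mathcal A,0)$. It has compact resolvent and generates an analytic semigroup [5, Sec. III.2].

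In an eigenvector with eigenvalue $\zeta+q_c$, the component $z$ is a multiple of $\varphi(\cdot,\zeta)$. Hence the closed-loop eigenvalues are the numbers $\zeta+q_c$ for which
$$\chi(\zeta):=d(\zeta)\big(\Phi(\zeta)+\mathcal K(\zeta)\big)=0.$$
We say that the controller *stabilizes* the plant if all these eigenvalues have real part less than $-\delta$. Equivalently, the entire function $\chi$ has no zero in $\Pi$. This property depends on $q_c$ and $\delta$ only through $R$ and $\mathcal K$, $d$.

A stabilized closed loop decays at rate $\delta$ in $L^2$ and in the graph norm. By interpolation,
$$\|z(t)\|_{H^1}+|\xi(t)|\le C'e^{-\delta t}\big(\|z(0)\|_{H^1}+|\xi(0)|\big)$$
for $H^1$ data compatible with the Dirichlet conditions. Here $C'$ depends on the plant and the controller.

### 2.3 An averaged Bode inequality

For a nonzero complex random variable $X$, define
$$\mathcal U(X)=\sup_{v\in\mathbb C}\ \mathbb E\log\Big|\frac{X}{X+v}\Big|.$$

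**Lemma 1.** *Let $R\ge4M$, and let $\Phi$ be the function (2) of a random $M$-admissible plant. Suppose that one controller stabilizes this plant almost surely. If $U$ is measurable and $\mathcal U(\Phi(-R+i\omega))\le U(\omega)$ for $\omega>0$, then*
$$\int_0^\infty U(\omega)\,d\omega\ \ge\ \pi\,\mathbb E\sum_n(R-\lambda_n)_+\ \ge\ cR^{3/2}.$$

**Proof.** Fix an integer $j\ge2$ with $j^2\ge2MR$. By (2) and (3), $|\Phi(\zeta)|\ge c_R\prod_{n\le j}|\zeta+\lambda_n|$ on $\Pi$, where $c_R>0$ depends only on $M$ and $R$. The sensitivity
$$S=\frac{\Phi}{\Phi+\mathcal K}=\frac{d\,\Phi}{\chi}$$
is thus holomorphic on $\Pi$, with $S-1=O(|\zeta|^{-2})$ at infinity.

Bode's formula [6], which is the Poisson–Jensen formula evaluated at infinity, states that for such a function
$$\int_0^\infty\log|S(-R+i\omega)|\,d\omega=\pi\sum_{\zeta\in\Pi,\ S(\zeta)=0}(\operatorname{Re}\zeta+R).$$
The right side is at least $\pi\sum_n(R-\lambda_n)_+$.

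The integrand is bounded below by $-\log\big(1+|\mathcal K(-R+i\omega)|/(c_R\omega^j)\big)$, which is deterministic and integrable. We may therefore take expectations under the integral. Since $\mathcal K$ is deterministic, $\mathbb E\log|S(-R+i\omega)|\le U(\omega)$ for almost every $\omega$. The last inequality of the lemma is in (4). ∎

All random parameters below take values in $[0,1]$ and have the density $\rho_k$ proportional to $\theta^k(1-\theta)^k$. We take $k=2$ except in Theorem 10. The required estimates of $\mathcal U$ are proved in Lemma A in the Appendix. The following consequence will be used three times.

**Lemma 2.** *Consider $M$-admissible plants depending measurably on $\theta\in[0,1]$. Suppose that every $\lambda_n(\theta)$ is nonincreasing, and that $\lambda_1(\theta)-\lambda_1(\theta')\ge m_0(\theta'-\theta)$ for $\theta<\theta'$, where $m_0>0$. Then, for $\zeta=-R+i\omega$, $\omega\ne0$ and $v\in\mathbb C$,*
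$$\mathbb E\Big(\log\Big|\frac{\Phi(\zeta)}{\Phi(\zeta)+v}\Big|\Big)_+\le\log\frac{C|\zeta|^{5/2}}{m_0|\omega|},$$
*with $C=C(M,k)$.*

**Proof.** By symmetry, take $\omega>0$. An argument of $\Phi(\zeta)$ is $\psi=\sum_n\arg(\zeta+\lambda_n)$. Each term lies between $0$ and $C|\zeta|/(\lambda_n+|\zeta|)$, so $0\le\psi\le C|\zeta|^{1/2}$. Moreover, $\partial_\lambda\arg(\zeta+\lambda)=-\omega/|\zeta+\lambda|^2$. All terms are therefore nondecreasing in $\theta$, and the first increases at rate at least $cm_0\omega/|\zeta|^2$. Apply Lemma A(a). ∎

## 3. Case of an approximately known spectrum

### 3.1 Control design

Let $\mu_1,\dots,\mu_N$ be positive numbers that stand for the first eigenvalues. Given $\rho,\Gamma,\Omega>0$, define
$$P(\zeta)=\prod_{n\le N}\Big(1+\frac\zeta{\mu_n}\Big),\qquad Q(\zeta)=\prod_{n\le N}\frac{\zeta+\max(\mu_n,\rho)}{\mu_n},$$
and
$$\mathcal K(\zeta)=\frac{8\Gamma\Omega}{\zeta+\rho}\,\Big(1+\frac{\zeta}{4N^2}\Big)^{-N}Q(\zeta).\tag{6}$$
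This function is strictly proper. We realize it by a controller of order $N+1$ with $d(\zeta)=(\zeta+\rho)(\zeta+4N^2)^N$.

**Lemma 3.** *For each $M\ge2$ there is $A\ge2$ with the following property. Suppose that*
$$\rho=AR,\quad\Gamma\ge1,\quad\Omega\ge4\sqrt M\rho^{3/2},\quad N\ge\Omega':=24\Gamma^2\Omega,\quad n^2/M\le\mu_n\le Mn^2.$$
*Then (6) stabilizes every $M$-admissible plant for which $T=\Phi/P$ satisfies, on $\Pi'$,*
$$|T|\ge\Gamma^{-1}\ \text{ everywhere},\qquad|T|\le\Gamma\ \text{ for }|\zeta|\le\Omega,\qquad|\arg T|\le\tfrac12\ \text{ for }\Omega\le|\zeta|\le\Omega'.\tag{7}$$

**Proof.** Since $d$ has no zero in $\Pi$, we must show that $\Phi+\mathcal K$ has none.

*Preliminary bounds.* On $\Pi$ we have
$$|Q(\zeta)|\ge Q(-R)=\prod_{n\le N}\frac{\max(\mu_n,\rho)}{\mu_n}\prod_{n\le N}\Big(1-\frac R{\max(\mu_n,\rho)}\Big).$$
The factors of the first product are at least $1$, and at least $e$ when $Mn^2\le\rho/e$. Also $\sum_n1/\max(\mu_n,\rho)\le2\sqrt{M/\rho}$. Hence
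$$\log Q(-R)\ge\sqrt{AR/(eM)}-1-4\sqrt{MR/A}.$$
For $|\zeta|\le2R$, (2) and (3) give $|\Phi(\zeta)|\le Me^{\pi\sqrt{2MR}}$. We can thus fix $A=A(M)$ so that $|Q|\ge|\Phi|$ on $\Pi\setminus\Pi'$.

Next put
$$B=\frac QP=\prod_{\mu_n<\rho}\frac{\zeta+\rho}{\zeta+\mu_n},\qquad W=\Big(1+\frac{\zeta}{4N^2}\Big)^{-N}.$$
Since $\rho\ge2R$, we have $|\zeta+\rho|\ge|\zeta+t|$ for $\zeta\in\Pi$ and $0\le t\le\rho$. In particular $|B|\ge1$ on $\Pi'$. The product $B$ has at most $\sqrt{M\rho}$ factors. By (5), the logarithm of each has modulus at most $2\rho/|\zeta|$ on $\Pi'$. Therefore $|\log B|\le1/2$ for $\zeta\in\Pi$, $|\zeta|\ge\Omega$. Finally, $|\log W|\le1/2$ for $|\zeta|\le\Omega'$, and $|W|\le W(-R)\le e^{1/2}$ on $\Pi$.

Now let $\zeta\in\Pi$.

*Low frequencies, $|\zeta|\le\Omega$.* The preceding bounds and (7) give $\Gamma|Q|\ge|\Phi|$. Since $|\zeta+\rho|\le2\Omega$ and $Q\ne0$, we obtain $|\mathcal K|\ge2\Gamma|Q|>|\Phi|$.

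*Crossover, $\Omega\le|\zeta|\le\Omega'$.* The argument of
$$\frac{\mathcal K}{\Phi}=\frac{8\Gamma\Omega\,BW}{(\zeta+\rho)\,T}$$
is at most $\pi/2+3/2<\pi$ in absolute value. Thus $\mathcal K/\Phi\ne-1$.

*High frequencies, $|\zeta|\ge\Omega'$.* The same formula gives $|\mathcal K/\Phi|\le8e\Gamma^2\Omega/|\zeta|<1$. ∎

### 3.2 Stability analysis

**Theorem 4.** *Let $M\ge2$. There are $c_1\in(0,1]$ and $C_1>0$, depending only on $M$, such that the following holds for every $R\ge1$. Put $N=\lceil C_1R^{3/2}\rceil$. One can choose $\rho,\Gamma,\Omega$, depending only on $M$ and $R$, so that the controller (6) stabilizes every $M$-admissible plant with*
$$\lambda_n\le\mu_n\le(1+c_1R^{-3/4})\lambda_n+M\qquad(1\le n\le N).\tag{8}$$

**Proof.** Write $\varepsilon=c_1R^{-3/4}$. By (8), $n^2/M\le\mu_n\le3Mn^2$. We shall apply Lemma 3 with $3M$ in place of $M$.

Set $\mu_n=\infty$ for $n>N$. For $\zeta\in\Pi'$, a logarithm of $T$ is
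$$\log T(\zeta)=\log\Phi(0)+\sum_{n\ge1}\int_{\lambda_n}^{\mu_n}\frac{\zeta\,dt}{t(t+\zeta)}.$$
Put $r=|\zeta|$. By (5), the integrand has

- modulus at most $2r/(t(t+r))$;
- real part $(r^2+t\operatorname{Re}\zeta)/(t|t+\zeta|^2)\ge-4R/(t+r)^2$;
- imaginary part at most $4r/(t+r)^2$ in absolute value.

Let $E(r)=\varepsilon\sqrt r+r/N$. From (4) and (8),
$$\sum_n\int_{\lambda_n}^{\mu_n}\frac{dt}{(t+r)^2}\le C\Big(\frac\varepsilon{\sqrt r}+\frac1{r^{3/2}}+\frac1N\Big),\qquad\sum_n\int_{\lambda_n}^{\mu_n}\frac{r\,dt}{t(t+r)}\le C\big(1+E(r)\big).$$
Hence, for some $C_0=C_0(M)\ge1$,
$$-C_0\big(1+E(R)\big)\le\log|T|\le C_0\big(1+E(r)\big),\qquad|\operatorname{Im}\log T|\le C_0\big(r^{-1/2}+E(r)\big).\tag{9}$$

We choose the constants in order. First take $\Gamma\ge e^{2C_0}$. Next take $\rho=AR$ and $\Omega=A_1R^{3/2}$ with
$$A_1\ge\max\big(4\sqrt{3M}A^{3/2},\,64C_0^2\big).$$
Finally take $C_1$ large and $c_1$ small, so that $E(\Omega')\le1/(8C_0)$. This also gives $N\ge\Omega'$. Then (9) implies (7), with the phase bound $1/4$ in place of $1/2$. ∎

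**Corollary 5.** *Fix $0<p_*\le p^*$ and $q^*\ge0$. There is $c>0$, depending only on these bounds, with the following property. For every measurable $p_0$ with $p_*\le p_0\le p^*$ and every $R\ge1$, one controller of order $O(R^{3/2})$ stabilizes all plants with*
$$\frac{p_0}{1+cR^{-3/4}}\le p\le p_0,\qquad0\le q\le q^*.$$

**Proof.** Choose $M\ge q^*$ so that all plants with $p_*/2\le p\le p^*$ and $0\le q\le q^*$ are $M$-admissible, and take $c=c_1$. Let $\mu_n$ be the eigenvalues of the plant $(p_0,q^*)$. The min-max principle gives (8). ∎

**Remark.** Condition (8) asks for upper estimates of the eigenvalues, which is what the Rayleigh–Ritz method provides. No boundary trace of an eigenfunction enters the design or the proof.

### 3.3 Optimality

**Theorem 6.** *Let $M\ge2$. There are $C,R_0>0$, depending only on $M$, with the following property. Let $(p_0,q_0)$ be $M$-admissible, $R\ge R_0$ and $0<\varepsilon\le1$. If one controller, of any order, stabilizes the plants $(p_0/\tau,q_0/\tau)$ for all $\tau\in[1,1+\varepsilon]$, then*
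$$\varepsilon\le CR^{-3/4}.$$

With $q_0=0$, this shows that Corollary 5 is sharp up to a constant for every nominal diffusivity.

**Proof.** We may assume $\varepsilon\ge R^{-3/4}$. Let $\lambda_n$ and $\Phi$ belong to $(p_0,q_0)$, and put $\tau=1+\varepsilon\theta$. The scaled plant is $2M$-admissible and has eigenvalues $\lambda_n/\tau$. Its function (2) is $\Phi_\theta(\zeta)=\Phi(\tau\zeta)$ in (D) and $\Phi_\theta(\zeta)=\tau\Phi(\tau\zeta)$ in (N).

For $\zeta=-R+i\omega$ with $\omega\ge2R$, and $R$ large,
$$\frac{d}{d\theta}\log|\Phi_\theta(\zeta)|\ \ge\ \varepsilon\sum_n\frac{\tau|\zeta|^2-R\lambda_n}{|\lambda_n+\tau\zeta|^2}\ \ge\ \varepsilon\Big(c\sqrt{|\zeta|}-\frac{CR}{\sqrt{|\zeta|}}\Big).$$
Indeed, each $n$ with $\lambda_n\le|\zeta|$ contributes at least $1/9$ to the positive part, and the negative part is bounded by (4) and (5). For a suitable $C_2\ge2$, the derivative is therefore at least $c\varepsilon\sqrt\omega$ when $\omega\ge C_2R$.

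In this range we take for $U$ the bound of Lemma A(c). The substitution $m=c\varepsilon\sqrt\omega$ gives
$$\int_{C_2R}^\infty U\,d\omega\le\frac C{\varepsilon^2}\Big(\int_0^8m\log(2+1/m)\,dm+\int_8^\infty m^{-2}\,dm\Big)\le\frac C{\varepsilon^2}.$$
For $\omega\le C_2R$ we use Lemma 2 with $m_0=\varepsilon/(4M)$, which gives $\int_0^{C_2R}U\,d\omega\le CR\log R$.

Lemma 1 now yields $cR^{3/2}\le CR\log R+C\varepsilon^{-2}$. The claim follows for large $R$. ∎

**Theorem 7.** *Consider configuration (D) and let $M\ge2$. There are $c,R_0>0$, depending only on $M$, with the following property. Let $R\ge R_0$, and let $\lambda_1<\dots<\lambda_N$ satisfy $n^2/M\le\lambda_n\le Mn^2$. If one controller stabilizes all $2M$-admissible plants with $q=0$ whose first $N$ eigenvalues are exactly these numbers, then*
$$N\ge cR^{3/2}.$$

By Theorem 4, $N\ge CR^{3/2}$ suffices for the same class. This class is defined by (3), not by uniform pointwise bounds on $p$.

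**Proof.** Put $\nu_n=M(n-\frac12)^2$. If $N<10R$, extend the list by $\nu_{N+1},\dots,\nu_{\lceil10R\rceil}$. This only shrinks the family of plants. It then suffices to prove $cR^{3/2}\le N$ when $N\ge10R$, because this inequality is impossible for $N=\lceil10R\rceil$ and large $R$.

Let $\tau=(1+\theta)/2$, and complete the list by $\lambda_n=\nu_n/\tau$ for $n>N$. The resulting sequence is increasing and satisfies the eigenvalue bounds in (3) with $2M$.

*Step 1: realization by a plant.* We use the following case of the inverse spectral theorem [13, Chap. 6]. A strictly increasing real sequence that equals $(j\pi/2l)^2$ for all large $j$ is the Dirichlet spectrum of $-d^2/dt^2+V$ on $(-l,l)$ for some even $V\in L^2$.

Take $l=\pi\sqrt{\tau/M}$. Place $\lambda_n$ at index $2n-1$, and fill in the even indices so that the sequence has the required form. The eigenfunctions of odd index are even. Hence the $\lambda_n$ form the spectrum on $(0,l)$ with a Neumann condition at $0$ and a Dirichlet condition at $l$.

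Since $\lambda_1>0$, the solution of $f''=Vf$ with $f'(0)=0$ and $f(0)>0$ is positive on $[0,l]$. Normalize it by $\int_0^lf^2=1$, and set
$$x(t)=\int_0^tf^2,\qquad p(x(t))=f(t)^4.$$
Division by $f$ transforms the operator into $-\partial_x(p\,\partial_x)$ on $(0,1)$ in configuration (D). This plant has $q=0$ and $\Phi(0)=1$.

*Step 2: estimates.* Let $\zeta=-R+i\omega$. The part of $\log\Phi(\zeta)$ that depends on $\theta$ is
$$J(\tau)=\sum_{n>N}\log(1+\tau\zeta/\nu_n).$$
Its derivatives satisfy
$$\operatorname{Im}J'=\sum_{n>N}\frac{\nu_n\omega}{|\nu_n+\tau\zeta|^2},\qquad\operatorname{Re}J'=\sum_{n>N}\frac{\tau|\zeta|^2-R\nu_n}{|\nu_n+\tau\zeta|^2},\qquad J''=-\sum_{n>N}\frac{\zeta^2}{(\nu_n+\tau\zeta)^2}.$$
For $\omega\le N^2/10$ we have $|\zeta|\le\nu_n/10$ for all $n>N$. In that range $c\omega/N\le\operatorname{Im}J'\le C\omega/N$.

If $0<\omega\le N$, Lemma A(a) gives $\mathcal U\le\log(CN/\omega)$.

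If $N\le\omega\le N^2/10$, the argument of $\zeta/(\nu_n+\tau\zeta)$ is within $\pi/8$ of $\pi/2$. Hence $\operatorname{Re}J$ is convex. Moreover,
$$|\operatorname{Re}J'|\le C\Big(1+\frac{\omega^2}{N^3}\Big),\qquad|J''|+|J'''|\le\frac{C\omega^2}{N^3}\le\frac{C\omega}N.$$
Lemma A(d) gives $\mathcal U\le C(N^2/\omega^2+1/N)$.

If $\omega\ge N^2/10$, the indices $N<n\le10\sqrt\omega$ contribute at least $c\sqrt\omega$ to the positive part of $\operatorname{Re}J'$. The negative part is at most $CR/N\le C$. For large $R$, Lemma A(c) gives $\mathcal U\le C\omega^{-3/2}$.

The three bounds have total integral at most $CN$. Lemma 1 concludes the proof. ∎

## 4. Case of a Hölder continuous diffusivity

Fix $0<p_*\le p^*$, $q^*\ge0$, $H>0$ and $\alpha\in(0,1]$. Let $\mathcal H_\alpha$ be the set of functions $p$ such that
$$p_*\le p\le p^*,\qquad|p(x)-p(x')|\le H|x-x'|^\alpha.$$
The *Liouville length* of $p$ is $\ell(p)=\int_0^1p(x)^{-1/2}\,dx$.

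### 4.1 Spectral reduction

We use the coordinate $t=\int_0^xp^{-1/2}\in[0,\ell]$, and put $a(t)=\frac12\log p$ and $\kappa=\sqrt\zeta$. On $\mathbb S$ we have $\operatorname{Re}\kappa\ge|\kappa|/2$. Define
$$\Phi_\ell(\zeta)=\cosh(\ell\kappa),\qquad\gamma=e^{(a(0)-a(\ell))/2}\qquad\text{in (D)},$$
$$\Phi_\ell(\zeta)=\frac{\sinh(\ell\kappa)}{\ell\kappa},\qquad\gamma=\ell\,e^{-(a(0)+a(\ell))/2}\qquad\text{in (N)}.$$
Let $b_0$ solve $b_0'=2\kappa(a-b_0)$ with $b_0(0)=a(0)$, and put $\eta_0=b_0-a$.

**Lemma 8.** *Uniformly for $p\in\mathcal H_\alpha$ and $0\le q\le q^*$, as $\zeta\to\infty$ in $\mathbb S$, we have $\|\eta_0\|_\infty=O(|\kappa|^{-\alpha})$ and*
$$\Phi(\zeta)=\gamma\,\Phi_\ell(\zeta)\exp\Big(\frac\kappa2\int_0^\ell\eta_0^2\,dt+O\big(|\kappa|^{-\alpha}+|\kappa|^{1-4\alpha}\big)\Big).\tag{10}$$

**Proof.** The first assertion follows from
$$\eta_0(t)=e^{-2\kappa t}\big(a(0)-a(t)\big)+2\kappa\int_0^te^{-2\kappa(t-t')}\big(a(t')-a(t)\big)\,dt'.$$

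In the coordinate $t$, the equation for $\varphi$ reads $(e^af')'=e^a(\kappa^2+q)f$. The function $f_+(t)=\exp(\kappa\int_0^te^\eta)$ solves it if $\eta=b-a$, where
$$b'=-2\kappa\sinh\eta+\frac q\kappa e^{-\eta},\qquad b(0)=a(0).\tag{11}$$
As long as $|\eta|\le1$, variation of constants in (11) gives
$$\sup|\eta-\eta_0|\le C\big(\sup|\eta|^3+|\kappa|^{-2}\big).$$
For large $|\kappa|$, a continuation argument shows that $b$ exists on $[0,\ell]$, with
$$\eta=O(|\kappa|^{-\alpha}),\qquad\eta-\eta_0=O(|\kappa|^{-3\alpha}+|\kappa|^{-2}).$$
Write $e^\eta=1+(\cosh\eta-1)+\sinh\eta$, and use (11) to integrate the last term. This gives
$$\log f_+(\ell)=\kappa\ell+\frac{a(0)-a(\ell)}2+\frac\kappa2\int_0^\ell\eta_0^2\,dt+O\big(|\kappa|^{-\alpha}+|\kappa|^{1-4\alpha}\big).$$

The same construction started from $t=\ell$ gives a solution $f_-$ with
$$f_-(0)=1,\qquad f_-'(0)=-\kappa\big(1+O(|\kappa|^{-\alpha})\big),\qquad f_-(\ell)=O(e^{-c|\kappa|}).$$
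Write $\varphi=c_+f_++c_-f_-$. The initial conditions give $c_\pm=\frac12(1+O(|\kappa|^{-\alpha}))$ in (D), and $c_\pm=\pm(2\kappa e^{a(0)})^{-1}(1+O(|\kappa|^{-\alpha}))$ in (N). Evaluating at $t=\ell$ proves (10). ∎

### 4.2 Stability analysis

Let $n'=n-\frac12$ in (D) and $n'=n$ in (N).

**Theorem 9.** *Let $\alpha>1/2$. There are $c,C>0$, depending only on $p_*,p^*,q^*,H,\alpha$, such that the following holds for all $R\ge1$ and $\ell_0>0$. With $N=\lceil CR^{3/2}\rceil$, $\mu_n=(\pi n'/\ell_0)^2$ and suitable $\rho,\Gamma,\Omega$, the controller (6) stabilizes every plant with*
$$p\in\mathcal H_\alpha,\qquad0\le q\le q^*,\qquad\ell_0\le\ell(p)\le(1+cR^{-3/4})\ell_0.$$

**Proof.** Write $T=(\Phi/\Phi_\ell)(\Phi_\ell/P)$. Since $1/2<\alpha\le1$, Lemma 8 gives
$$\Phi/\Phi_\ell=\gamma\exp\big(O(|\zeta|^{1/2-\alpha})\big)$$
for large $\zeta\in\mathbb S$, with $c\le\gamma\le C$. On bounded parts of $\mathbb S$, the product formula and (5) bound $|\Phi|$ and $|\Phi_\ell|$ above and below. Hence there are uniform constants $\Gamma_0,r_0$ such that $\Gamma_0^{-1}\le|\Phi/\Phi_\ell|\le\Gamma_0$ on $\mathbb S$, and $|\arg(\Phi/\Phi_\ell)|\le1/4$ when in addition $|\zeta|\ge r_0$.

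The function $\Phi_\ell$ has the form (2), with $\Phi_\ell(0)=1$ and eigenvalues $(\pi n'/\ell)^2$. Choose $M$ so that both $\Phi$ and $\Phi_\ell$ satisfy (3). If $3c\le c_1$, the eigenvalues of $\Phi_\ell$ satisfy (8), so (9) applies to $\Phi_\ell/P$.

Choose the constants as in the proof of Theorem 4, now with $\Gamma\ge\Gamma_0e^{2C_0}$ and $A_1\ge r_0$. The two phase bounds add up to $1/2$, so $T$ satisfies (7). Lemma 3 applies. ∎

### 4.3 Optimality

Theorem 6, applied to constant diffusivities, shows that the accuracy required of $\ell$ cannot be relaxed in general. The next result shows that $\ell$ is exactly the quantity that must be known, and that $1/2$ is the critical regularity.

**Theorem 10.** *Let $q^*>0$.*

*(i) Let $\alpha>1/2$, and let $\mathcal P\subset\mathcal H_\alpha$ be path-connected in the uniform norm. The plants with $p\in\mathcal P$ and $0\le q\le q^*$ have a common stabilizing controller for every $R\ge1$ if and only if $\ell$ is constant on $\mathcal P$.*

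*(ii) Let $0<\alpha<1/2$ and $0<H<1/2$. For all sufficiently large $R$, no controller stabilizes all plants with $\|p-1\|_{C^\alpha}\le H$, $\ell(p)=1$ and constant $q\in[0,q^*]$.*

**Proof.** The "if" part of (i) is Theorem 9. Both negative statements follow from one criterion.

*Step 1: the criterion.* Let $(p_\theta)_{\theta\in[0,1]}$ be a measurable family with uniform positive upper and lower bounds. Suppose that, uniformly in $\theta$ and in constant $q\in[0,q^*]$, the plants $(p_\theta,q)$ satisfy
$$\log|\Phi(\zeta)|=\sigma_0(\zeta)+\theta\,m(\zeta)+O(|\zeta|^{\beta'}),\qquad m(\zeta)\ge c|\zeta|^\beta,\tag{12}$$
for large $\zeta\in\mathbb S$, where $0<\beta'<\beta$. We claim that these plants have no common controller when $R$ is large.

Choose $k\ge2$ with $\beta(k+1)-\beta'(k+2)\ge2$. Let $\theta,\theta_2$ be independent with density $\rho_k$, and take $q=q^*(1-\theta_2)$. Fix $\zeta=-R+i\omega$ and $v\ne0$. Let $Y(\theta)$ be the expectation of $\log|\Phi(\zeta)/(\Phi(\zeta)+v)|$ with respect to $\theta_2$. Lemma 2 gives
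$$Y(\theta)\le\log\big(C|\zeta|^{5/2}/\omega\big).\tag{13}$$
The integral of this bound over $0<\omega\le2R$ is at most $CR\log R$.

For $\omega\ge2R$, put $D=C|\zeta|^{\beta'}$ with $C$ large, and $t=\sigma_0+\theta m-\log|v|$. If $|t|\ge D$, then (12) shows that $\log|\Phi/v|$ has the sign of $t$ and modulus at least $|t|/2$. If $|t|<D$, then $Y(\theta)\le D$ by (13). In both cases $Y(\theta)\le G_D(t)$, where $G_D$ is defined in the Appendix.

For large $R$ we have $m\ge2D$. Lemma A(b) then gives
$$\mathcal U(\Phi(\zeta))\le CD^{k+2}m^{-k-1}\le C\omega^{-2}.$$
By Lemma 1, a common controller would force $cR^{3/2}\le CR\log R+C$. This proves the claim.

*Step 2: proof of (i).* If $\ell$ is not constant, take a path in $\mathcal P$ along which it goes from $\ell_0$ to $\ell_1>\ell_0$. Let $p_\theta$ be the first point of the path at which $\ell=\ell_0+\theta(\ell_1-\ell_0)$. The hitting time is monotone in $\theta$, so this family is measurable. Lemma 8 gives (12) with $m=(\ell_1-\ell_0)\operatorname{Re}\kappa$, $\beta=1/2$ and $\beta'=1/4$.

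*Step 3: proof of (ii).* Consider the Weierstrass function
$$w(t)=\sum_{j\ge1}2^{-j\alpha}\cos(k_jt),\qquad k_j=2^j\pi,$$
which belongs to $C^\alpha$. For a small $a_0>0$, set on $[0,1]$
$$a=a_0\sqrt\theta\,w-\log\int_0^1e^{a_0\sqrt\theta\,w},\qquad x(t)=\int_0^te^a,\qquad p_\theta(x(t))=e^{2a(t)}.$$
Then $x(1)=1$ and $\ell(p_\theta)=1$. Also $\|p_\theta-1\|_{C^\alpha}\le H$ if $a_0$ is small enough.

The function $\eta_0$ is linear in $a$ and is unchanged when a constant is added to $a$. Thus $\eta_0=a_0\sqrt\theta\,\eta_w$, where $\eta_w$ corresponds to $a=w$. By Lemma 8, the expansion in (12) holds with
$$m=\frac{a_0^2}2\operatorname{Re}\Big(\kappa\int_0^1\eta_w^2\Big)$$
and with remainder $O(1+|\zeta|^{1/2-2\alpha})$.

To bound $m$ below, let $\tilde\eta$ be obtained from $w$ by multiplying each Fourier mode $e^{\pm ik_jt}$ by $\mp ik_j/(2\kappa\pm ik_j)$. It is uniformly bounded for $\zeta\in\mathbb S$, and $\eta_w=\tilde\eta-\tilde\eta(0)e^{-2\kappa t}$. By orthogonality,
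$$\kappa\int_0^1\eta_w^2=\frac12\sum_j4^{-j\alpha}\frac{\kappa k_j^2}{4\kappa^2+k_j^2}+O(1).$$
Every term has positive real part, since
$$\operatorname{Re}\frac{\kappa}{4\kappa^2+k_j^2}=\frac{(4|\kappa|^2+k_j^2)\operatorname{Re}\kappa}{|4\kappa^2+k_j^2|^2}\ge\frac{\operatorname{Re}\kappa}{4|\kappa|^2+k_j^2}.$$
The term with $|\kappa|\le k_j<2|\kappa|$ gives $m\ge c|\kappa|^{1-2\alpha}$ for large $|\kappa|$. Hence (12) holds with $\beta=\frac12-\alpha$ and $\beta'=\max(\frac12-2\alpha,\beta/2)$. ∎

## 5. Case of an in-domain measurement

We keep (1) with $(pz_x)(t,0)=0$, and replace the output by
$$y(t)=\int z(t,x)\,d\mathfrak m(x),\tag{14}$$
where $\mathfrak m$ is a finite signed measure supported in $[0,x_0]$ for some $x_0\in(0,1)$. This covers point sensors, and the distributed sensors of [10] whose support does not reach the actuator. Configuration (D) corresponds to the Dirac mass at $0$.

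The argument of Section 2.2 applies with
$$\chi=d\,(\Phi+\mathcal K\Psi),\qquad\Psi(\zeta)=\int\varphi(x,\zeta)\,d\mathfrak m(x).$$

**Theorem 11.** *Fix a plant $(p_0,q_0)$ with output (14), where $\mathfrak m$ is not a multiple of the Dirac mass at $0$. There are $c,R_0>0$, depending on the plant and the sensor, with the following property. Let $R\ge R_0$ and $0<\varepsilon\le1$. Suppose that one controller stabilizes either*

- *all plants $(p,q_0)$ with $p_0/(1+\varepsilon)\le p\le p_0$, or*
- *all plants $(p_0,q)$ with $q_0\le q\le q_0+\varepsilon$.*

*Then $\varepsilon\le e^{-c\sqrt R}$.*

**Proof.** *Step 1: $\Psi$ has a zero.* Suppose that $\Psi$ were a constant $\Psi_0$. Subtracting from $\mathfrak m$ the mass $\Psi_0$ at $0$ would give a measure that annihilates all eigenfunctions $\varphi(\cdot,-\lambda_n)$. Their span is dense in $\{f\in H^1:f(1)=0\}$, so this measure would vanish, contrary to the hypothesis. A nonconstant entire function of order less than one has a zero. Let $\zeta_0$ be a zero of $\Psi$, and take $R\ge4|\zeta_0|$.

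*Step 2: a family of plants.* We change the coefficients only on $(x_0,1)$. There we take $p=(1-\varepsilon\theta/2)p_0$ in the first case and $q=q_0+\varepsilon(1-\theta)$ in the second. Then $\Psi$ does not depend on $\theta$, the plants are uniformly admissible, and all eigenvalues are nonincreasing in $\theta$.

Let $\phi_1$ be the normalized first eigenfunction. The integrals $\int_{x_0}^1\phi_1^2$ and $\int_{x_0}^1(\phi_1')^2$ are positive. They depend continuously on $(\varepsilon,\theta)\in[0,1]^2$, so they are bounded below. Using $\phi_1$ in the Rayleigh quotient gives $\lambda_1(\theta)-\lambda_1(\theta')\ge c\varepsilon(\theta'-\theta)$ for $\theta<\theta'$.

*Step 3: the Poisson integral.* We have $\varphi(\cdot,\zeta)/\Phi(\zeta)=h-\zeta(\zeta+\mathcal A)^{-1}h$. By (5), this function is $O(|\zeta|^{1/2})$ in $H^1$ on $\Pi'$. Since $\mathcal K$ is strictly proper, the function
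$$S=\frac{\Phi}{\Phi+\mathcal K\Psi}=\frac{d\,\Phi}{\chi}$$
is bounded and holomorphic on $\Pi$. It equals $1$ at $\zeta_0$, and it vanishes at every $-\lambda_n\in\Pi$.

For large $R$, at least $c\sqrt R$ eigenvalues satisfy $\lambda_n\le R/4$. For each of them, the Blaschke factor $(\zeta+\lambda_n)/(\zeta+2R-\lambda_n)$ has modulus at most $1/3$ at $\zeta_0$. Dividing $S$ by these factors and applying the Poisson inequality gives
$$c\sqrt R\le\int_{\mathbb R}\big(\log|S(-R+i\omega)|\big)_+\,\mathsf P(\omega)\,d\omega.$$
Here $\mathsf P$ is the Poisson kernel of $\Pi$ at $\zeta_0$. It has integral one and satisfies $\mathsf P(\omega)\le CR/(R^2+\omega^2)$.

Take expectations, and apply Lemma 2 with $m_0=c\varepsilon$ and $v=\mathcal K\Psi$. We obtain $c\sqrt R\le\log(1/\varepsilon)+C\log R$, which proves the theorem. ∎

## 6. Illustration

Consider configuration (D) with an arbitrary bound $q^*$ and the diffusivities
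$$p(x)=(1+r\cos2\pi x)^{-2},\qquad|r|\le0.9.$$
At $x=0$ they range over a factor of $361$, but all have Liouville length $1$. By Theorem 9, for every $q_c$ and $\delta$ with $R\ge1$, the controller (6) with $\mu_n=\pi^2(n-\frac12)^2$ stabilizes all these plants, for every $0\le q\le q^*$.

By contrast, take $q=0$ and a constant diffusivity known to lie in $[0.999,1]$. By Theorem 6, these plants have no common controller once $q_c+\delta$ is large enough. The largest tolerable interval has width of order $N_0^{-3/2}$. If the sensor is moved from $x=0$ to $x=0.01$, Theorem 11 bounds this width by $e^{-cN_0}$ for large $N_0$.

## 7. Conclusion

For linear time-invariant stabilization with a sensor at the end opposite to the actuator, the diffusivity must be known to a relative accuracy of order $N_0^{-3/2}$. This accuracy is also sufficient, and a bound on the reaction coefficient is then enough. Above Hölder regularity $1/2$, the accuracy is needed only for the Liouville length.

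The bounds are sharp in order, but the constants have not been optimized and the controller order is not claimed to be minimal. The case $\alpha=1/2$ remains open, as does the analogue of Theorem 7 under pointwise bounds on $p$ or in configuration (N). Time-varying and adaptive controllers are not covered by the negative results.

## Appendix. Averages of logarithms

Let $g(t)=-\log|1-e^{-t}|$. By the triangle inequality, for $X,v\ne0$,
$$\log\Big|\frac X{X+v}\Big|\le g\big(\log|X/v|\big).$$
The function $g$ increases on $(-\infty,0)$ and decreases on $(0,\infty)$. It satisfies $g(t)\le\log(1+1/|t|)$ everywhere, $g(t)\le2e^{-t}$ for $t\ge2$, and $g(t)\le-|t|/2$ for $t\le-2$. For $D\ge4$, define
$$G_D(t)=\begin{cases}g(t/2),&|t|\ge D,\\ D+\log(1+1/|t|),&|t|<D.\end{cases}$$
In particular, $g\le G_4$.

**Lemma A.** *Let $\theta$ have density $\rho_k$ with $k\ge2$, and let $X=e^{\sigma(\theta)+i\psi(\theta)}$ with $\sigma,\psi$ real and measurable. Let $m>0$. The constants below depend only on $k$, and in (d) also on $B_2$.*

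*(a) If $|\psi(\theta)-\psi(\theta')|\ge m|\theta-\theta'|$ and $\psi$ takes values in an interval of length $V$, then for every $v$,*
$$\mathbb E\big(\log|X/(X+v)|\big)_+\le\log\big(C(1+V)/m\big).$$

*(b) If $D\ge4$ and $m\ge2D$, then $\mathbb E\,G_D(m\theta-t_0)\le CD^{k+2}m^{-k-1}$ for all $t_0\in\mathbb R$.*

*(c) If $\sigma\in C^1$ and $\sigma'\ge m$, then $\mathcal U(X)\le C\log(2+1/m)$. If moreover $m\ge8$, then $\mathcal U(X)\le Cm^{-k-1}$.*

*(d) Suppose that $\sigma,\psi\in C^3$, that $\sigma$ is convex with $|\sigma'|+|\sigma''|\le B_1$, and that $\psi'\ge m$ and $|\psi''|+|\psi'''|\le B_2m$. Then $\mathcal U(X)\le C(1+B_1)m^{-2}$.*

**Proof.** The case $v=0$ is trivial, so let $v\ne0$.

(a) We have $|1+v/X|\ge|\sin(\psi-\arg v)|$. For $0<r<1$, the right side is less than $r$ only when $\psi$ lies in one of at most $V/\pi+2$ intervals of length at most $\pi r$. This event has probability at most $C(1+V)r/m$. Since $V\ge m$, the expectation is at most
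$$\int_0^\infty\min\big(1,\,C(1+V)e^{-t}/m\big)\,dt\le1+\log\big(C(1+V)/m\big).$$

(b) If $t_0>m+D$, the integrand is negative. Assume $t_0\le m+D$. Using $\rho_k(\theta)\le C\theta^k$ and substituting $t=m\theta$, the positive part of the integrand contributes at most
$$Cm^{-k-1}D^2\big((t_0)_++D\big)^k.$$
This suffices when $t_0\le2D$.

If $t_0>2D$, consider the range $t_0/4\le m\theta\le t_0/2$. There $\theta\le3/4$, so $\rho_k(\theta)\ge c\theta^k$. Also $G_D(m\theta-t_0)\le-t_0/8$. This range contributes at most $-cm^{-k-1}t_0^{k+2}$. The claim follows because
$$\sup_{t_0>0}\big(CD^2(t_0+D)^k-ct_0^{k+2}\big)\le C'D^{k+2}.$$

(c) Extend $\sigma$ continuously to $\mathbb R$, with slope $m$ outside $[0,1]$, and let $\sigma(\theta_0)=\log|v|$. The monotonicity of $g$ gives
$$\log|X/(X+v)|\le g\big(m(\theta-\theta_0)\big).$$
The first bound follows from $g(t)\le\log(1+1/|t|)$, and the second from (b) with $D=4$.

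(d) Subtracting constants from $\sigma$ and $\psi$, we may assume $v=-1$. Then
$$\log\Big|\frac X{X+v}\Big|\le-\log\big|1-e^{-|\sigma|+i\psi}\big|=\lim_{r\uparrow1}\sum_{j\ge1}\frac{r^j}{j}\,e_j\cos(j\psi),\qquad e_j=e^{-j|\sigma|}.$$
The sums are bounded below by $-\log2$. By Fatou's lemma it suffices to bound $\sum_j|I_j|/j$, where $I_j=\int_0^1\rho_ke_je^{ij\psi}\,d\theta$.

Since $\sigma$ is convex, it has at most two intervals of monotonicity. Hence $e_j$ and $\operatorname{sgn}(\sigma)e_j$ have total variation at most $8$. It follows that $e_j'=-j\sigma'\operatorname{sgn}(\sigma)e_j$ has supremum and total variation at most $CjB_1$.

The functions $\rho_k/(\psi')^2$ and $(\rho_k/\psi')'/\psi'$ vanish at both endpoints and have $C^1$ norm at most $Cm^{-2}$. Two integrations by parts give
$$|I_j|\le\frac1{j^2}\operatorname{Var}\Big[\frac1{\psi'}\Big(\frac{\rho_ke_j}{\psi'}\Big)'\Big]\le\frac{C(1+jB_1)}{j^2m^2},$$
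where $\operatorname{Var}$ denotes total variation on $[0,1]$. Dividing by $j$ and summing proves (d). ∎
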